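# Near-MMSE Distributed Estimation With Constant Communication per Link in Walk-Summable Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a sensor network in which every sensor estimates its own value of a Gaussian field from noisy measurements, communicating along the edges of the field's graphical model. We assume that the model is known and walk-summable, as is every model with nonnegative partial correlations. Protocols are designed offline and send real scalars. Error is the total mean-square error, with each sensor's term divided by its noise variance. We prove that, on any graph, $O(\log^5(1/\varepsilon))$ scalars per link suffice to come within a factor $1+\varepsilon$ of the minimum error. On planar graphs, the energy of $O(\log(1/\varepsilon))$ Jacobi iterations suffices. The constants are absolute: they do not depend on the number of sensors, the loops, the correlation length, or the signal-to-noise ratio. With acknowledged retransmissions, temporary link failures and sleeping nodes leave the estimate unchanged.

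**Index Terms**—Distributed estimation, graph minors, graphical models, sensor networks, walk-summability, Wiener filter.

## I. INTRODUCTION

A sensor network improves on its raw readings by exchanging them, and pays for each exchange in battery life. This paper asks how much communication is needed to do almost as well as a central processor that sees every reading.

Suppose that $N$ sensors observe

$$y_i=x_i+n_i,\qquad i=1,\dots,N,\tag{1}$$

where $x$ is zero-mean Gaussian with precision matrix $Q\succ0$, and $n$ is independent zero-mean Gaussian noise with diagonal covariance $R\succ0$. Sensors $i$ and $j$ share a link whenever $Q_{ij}\neq0$. We measure each $x_i$ in units of its noise standard deviation, so that $R=I$. The minimum mean-square-error (MMSE) estimate and its total error are then

$$\hat x=Ky,\qquad K:=(I+Q)^{-1},\qquad D:=\operatorname{tr}K.\tag{2}$$

On a tree, $\hat x$ costs two scalars per link, however large the tree and however strong the correlations. Delouille, Neelamani, and Baraniuk [1] sought an energy-efficient and fault-tolerant method for graphs with loops, particularly Delaunay triangulations. Their embedded subgraphs algorithm (ESA) converges despite temporary faults when the partial correlations are nonnegative. However, the number of iterations that it needs grows without bound as correlations become long-ranged. This is also the regime in which cooperation helps most.

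We show that a guarantee like the one for trees holds on every graph, once accuracy is measured against the unavoidable error $D$. For every walk-summable model, error $(1+\varepsilon)D$ can be reached with $O(\log^5(1/\varepsilon))$ real scalars on each link (Theorem 1). On planar graphs, it can be reached with the energy of $O(\log(1/\varepsilon))$ Jacobi iterations (Theorem 2). The protocol is designed once from the model, and this design cost is not counted.

The idea is that $D$ counts the degrees of freedom worth estimating. We replace the model by one with only $O(D/\varepsilon)$ interactions, whose variables live on disjoint embedded trees. In the smaller model, a small fraction of the modes may be handled crudely. A multilevel solver can therefore stop after $O(\log(1/\varepsilon))$ levels.

Section II defines the models and the cost. Section III reviews earlier approaches. Section IV presents the algorithm and the main theorems, and Section V treats faults. Section VI concludes. The main proofs are in the appendices.

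## II. GRAPHICAL MODELS AND COMMUNICATION COST

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. We write $\|z\|_V^2=z^TVz$, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Walk-Summable Models

Let $\mathcal G$ be the graph of links. The model is *walk-summable* [2] if $Q$ stays positive definite when each off-diagonal entry $Q_{ij}$ is replaced by $-|Q_{ij}|$. This is automatic for nonnegative partial correlations, and it is unaffected by our choice of units.

For such a model there is a positive vector $u$ with $Q_{ii}u_i\ge\sum_{j\ne i}|Q_{ij}|u_j$ for all $i$. Give link $(i,j)$ the vector

$$\sqrt{|Q_{ij}|}\left(\sqrt{u_j/u_i}\;e_i+\operatorname{sgn}(Q_{ij})\sqrt{u_i/u_j}\;e_j\right).$$

Subtracting the outer products of these vectors from $Q$ leaves a nonnegative diagonal matrix. Hence

$$Q=\sum_e a_ea_e^T=A^TA,\tag{3}$$

with at most one term for each link and one for each sensor. We call the linear forms $a_e^Tx$ *factors*.

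### B. Protocols and Energy

A *protocol* is a fixed finite sequence of transmissions between neighbors. Each transmitted scalar, and each final estimate, is a linear combination of the sensor's measurement and the scalars it has received. The *load* of a link is the number of scalars that cross it. The load of a protocol is the largest link load.

One transmission on link $(i,j)$ costs energy $c_{ij}>0$. The unidirectional model of [1] takes $c_{ij}$ to be the squared distance. One Jacobi or ESA iteration then costs

$$\lambda_0:=2\sum_{\text{links }(i,j)}c_{ij}.$$

Put $\Lambda:=I-K$, which is the inverse of the covariance of $y$. By the orthogonality principle, an estimate $Wy$ has error

$$\mathbb E\|Wy-x\|^2=D+\Delta(W),\qquad \Delta(W):=\|(W-K)\Lambda^{-1/2}\|_F^2.\tag{4}$$

We call $\Delta(W)$ the *excess error*.

### C. Embedded Systems

An *embedded system* is a collection of variables and factors, each factor involving at most two variables. Every variable has a *home*, which is a rooted tree in $\mathcal G$, and its value is stored at the root. Every factor has a *site*, which is a sensor or link that meets the homes of its variables. We require each link to occur at most twice among all homes and sites. The system's matrix is $V=\sum_ea_ea_e^T$. The factorization (3) is an example in which each home is a single sensor.

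Two operations have load $O(1)$.

1. **Multiplication by $V$.** Broadcast the values along the homes, evaluate the factors at their sites, and sum the contributions back to the roots.

2. **Solving on a graph with at most one cycle per component.** Regard two-variable factors as edges between variables, and consider a positive definite system whose off-diagonal entries come from such a subgraph. For a forest, elimination and back substitution use one summation and one broadcast per home. If there are cycles, eliminate one variable of each cycle last. This takes two forest solves.

A *reduction* of a system is a sequence of rescalings, deletions, and contractions of factors. To *contract* a factor is to require it to vanish and thereby eliminate one of its variables. If it has two variables, the survivor's home becomes a spanning tree of the two homes and the site. A reduction of an embedded system is again an embedded system.

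## III. EARLIER APPROACHES

### A. Iterative and Direct Algorithms

ESA [1], belief propagation [2], and embedded trees [3], [4] converge on walk-summable models, with rate guarantees that depend on the model. Direct methods avoid this dependence but pay for loops. Extended message passing [5] enlarges its messages, and feedback message passing [6] has a cost that grows with the size of a feedback vertex set. Classical nested dissection of a planar system gives factors with $O(N\log N)$ entries [7].

### B. Laplacian Solvers

Lee, Peng, and Spielman [8] obtain approximate factorizations of linear size for diagonally dominant systems. Their factors need not follow the links of the network, so their size does not bound the communication.

Forster *et al.* [9] solve Laplacian systems in a network through a chain of minors, using the sparsifiers of Li and Schild [10]; see also [11]. These algorithms include their own setup and handle arbitrary right-hand sides. Their bounds concern rounds and carry an $N^{o(1)}$ overhead. We use the multilevel architecture of [8], [9].

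### C. Random Forests

The closest estimator is that of Pilavcı *et al.* [12], who average the data over the trees of a random spanning forest. Integrating their variance formula against the prior already gives a bound independent of $N$. We record this consequence for all walk-summable models, using a projection identity found in [13].

**Proposition 1:** For every walk-summable model and integer $k\ge1$, some protocol has load at most $2k$ and error at most $(1+1/k)D$.

*Proof:* Draw a set $T$ of rows of $A$ with probability $\det(A_TA_T^T)/\det(I+Q)$. Let $\Pi$ be the orthogonal projection onto $\ker A_T$. Appending a row $v^T$ to $A_T$ multiplies its Gram determinant by $v^T\Pi v$. Therefore

$$\mathbb E\,v^T\Pi v=\frac{\det(I+Q+vv^T)-\det(I+Q)}{\det(I+Q)}=v^TKv.$$

It follows that $\mathbb E\Pi=K$ and $\mathbb E(\Pi-K)^2=K\Lambda$. By (4), an average of $k$ independent copies of $\Pi$ has expected excess error $D/k$, so some choice does at least this well.

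On each connected component of $T$, the kernel has dimension at most one. Applying $\Pi$ thus takes one weighted sum and one broadcast along a tree. ∎

This method needs load of order $1/\varepsilon$. Our main results reduce that dependence exponentially.

## IV. EMBEDDED MINORS ALGORITHM

### A. Steps

The *embedded minors algorithm* (EMA) has four steps. All of its trees and coefficients are fixed in advance.

**Aggregate:** Disjoint trees of sensors each form one weighted sum of their measurements. These sums are the data of a reduced model with $O(D/\varepsilon)$ factors.

**Relax:** The reduced prior is weakened in $O(\varepsilon D)$ directions. Each direction adds at most one unit of error.

**Solve:** On a general graph, the relaxed problem is solved approximately by a multilevel iteration of depth $O(\log(1/\varepsilon))$. On a planar graph, it splits into small problems that are solved exactly.

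**Distribute:** Each tree broadcasts its result, and each of its sensors applies a fixed scale factor. Sensors outside the trees output zero.

### B. Accuracy and Energy

See Appendices I–III for the proofs of the following theorems.

**Theorem 1:** For every graph $\mathcal G$, every walk-summable model on $\mathcal G$, and every $0<\varepsilon\le1/2$, there is a protocol with error at most $(1+\varepsilon)D$ that sends at most

$$C\log^5(1/\varepsilon)$$

scalars across each link.

**Theorem 2:** For every planar graph $\mathcal G$ with link energies $c_{ij}>0$, every walk-summable model on $\mathcal G$, and every $0<\varepsilon\le1/2$, there is a protocol with error at most $(1+\varepsilon)D$ and total energy at most

$$C\log(1/\varepsilon)\,\lambda_0.$$

Theorem 2 covers Delaunay models with nonnegative partial correlations, the setting simulated in [1]. It says that an energy budget $\lambda\ge C\lambda_0$ buys relative excess error at most $\exp(-\lambda/(C\lambda_0))$, with one constant $C$ for all planar walk-summable models.

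### C. Properties

*1) Scaling with the network:* Let $L$ be the Laplacian of a connected graph $\mathcal G$, and take $Q=\beta L+I/N$. As $\beta\to\infty$, the field tends to a single standard normal variable shared by all sensors, and $D\to N/(N+1)$. In this limit, a sensor whose estimate depends on $k_i$ measurements has error at least $1/(k_i+1)$. For large $\beta$, error at most $2D$ therefore requires

$$\sum_i\frac1{k_i+1}<2.\tag{5}$$

Each connected component of the links in use contributes at least $1/2$ to this sum, so at least $N-3$ links must be used. For fixed $\varepsilon$ and equal link energies, Theorem 2 is thus optimal in the worst case up to a constant.

Inequality (5) also forces some $k_i>N/2-1$. On a square grid, Jacobi, synchronous belief propagation, and ESA with subgraphs of bounded size then need $\Omega(\sqrt N)$ iterations. They send $\Omega(N^{3/2})$ scalars where EMA sends $O(N)$.

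*2) Non-Gaussian fields:* The error of a linear protocol depends only on second moments. Both theorems therefore hold for non-Gaussian data with the same covariances, with $D$ the error of the best linear estimate.

## V. FAULT TOLERANCE

EMA is a finite computation in which each message depends only on earlier ones. It can be protected by a standard rule. A sensor labels and sends each scalar once its inputs are available, and repeats it until it is acknowledged.

**Corollary 1:** Apply this rule to the protocol of Theorem 1 or Theorem 2.

1. If every repeatedly attempted exchange eventually succeeds, the protocol terminates with the fault-free estimate.
2. Suppose that each attempt, including its acknowledgment, succeeds with conditional probability at least $q$ given the past. Charge an acknowledgment as one scalar and neglect labels. Then the expected load of each link, and the expected energy, grow by a factor of at most $2/q$.

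*Proof:* The first claim follows by induction along the message sequence. For the second, each scalar needs at most $1/q$ attempts on average, and an attempt costs at most two transmissions. ∎

Independent transmission failures with probability $p$ give $q=(1-p)^2$. Independent, unsynchronized sleeping with probability $p$ gives $q=1-p$, if the acknowledgment is sent in the same time slot. In both cases the penalty is bounded independently of the model.

## VI. DISCUSSION AND CONCLUSION

For walk-summable models, loops, network size, and poor conditioning do not force the communication per link to grow when the goal is error within a fixed factor of the MMSE.

The results have limits. They bound the error summed over sensors and averaged over the model, and they give no separate guarantee for each sensor or each realization. The design is centralized, and its constants are large. We have not analyzed quantization or latency, and we report no simulations. We do not know the optimal dependence on $\varepsilon$, or whether Theorem 1 holds without walk-summability.

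## APPENDIX I
## REDUCING THE MODEL

### A. A Reduction Lemma

Consider a positive definite quadratic form in *interior* variables $z$ and *boundary* variables $s$. Suppose that it is the sum of a fixed positive semidefinite form $q_0$ and the squares of finitely many factors. Minimizing over $z$ gives $s^T\Lambda s$, and we call $\Lambda$ the *response*. Let $h_e^Ts$ be the value of factor $e$ at the minimizer. Reductions act only on the factors, and eliminate only interior variables.

The next proof combines the deletion and contraction steps of [10] with a barrier argument in the style of [14], [15]. We need a version with an effective dimension $d$ and a Frobenius bound.

**Lemma 1:** Let $0<\delta\le1/2$, and let $d>0$ satisfy $d\ge\sum_eh_e^T\Lambda^{-1}h_e$. Put $C_1=2^{19}$. There is a positive definite reduction with at most $C_1d/\delta^2$ factors whose response $\Lambda'$ satisfies

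$$\|Z\|\le\delta,\qquad\|Z\|_F^2\le2\delta^2d,\qquad Z:=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I.$$

*Proof:* We change one factor at a time. Below, $\Lambda$ is the original response. The symbols $\Lambda'$, $Z$, $h_e$, and the number of factors $m$ refer to the current form. Put

$$v_e=\Lambda^{-1/2}h_e,\qquad\nu=\sum_e\|v_e\|^2.$$

Since $q_0\ge0$, we have $\sum_ev_ev_e^T\preceq I+Z$.

*One step.* Let $V$ be the current interior block, $a$ the interior part of factor $e$, and $\ell=a^TV^{-1}a\in[0,1]$. Multiply the square of this factor by $1+\alpha$, and set $\xi=\alpha/(1+\alpha\ell)$. By the Sherman–Morrison formula, the response changes by $\xi h_eh_e^T$, and the minimizer changes by $-\xi(h_e^Ts)V^{-1}a$.

As $\alpha$ runs from $-1$ (deletion) to $\infty$ (contraction), $\xi$ runs from $-1/(1-\ell)$ to $1/\ell$. Consider the two choices

$$\xi=\pm\frac1{\max(\ell,1-\ell)}.\tag{6}$$

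Both are feasible, have $|\xi|\le2$, and keep the interior block positive definite. At least one removes the factor.

Moreover, $\nu$ equals $\operatorname{tr}(\Lambda^{-1}\Lambda')$ minus the sum of the values of $q_0$ at the minimizers, as $s$ ranges over the columns of $\Lambda^{-1/2}$. The first term is affine in $\xi$ and the subtracted term is convex. Thus $\nu$ does not increase on average over (6).

*The potential.* Let $g(r)=r^2/(1-r^2)$, and define

$$\Phi=\min_{\rho\ge\delta/3,\ \rho>\|Z\|}\left\{\frac{3d\rho}{\delta}+\operatorname{tr}g(Z/\rho)\right\},\qquad
\Psi=\Phi+\nu-\frac{C_1d^2}{\delta^2(m+1)}.$$

The minimum is attained, and $\Phi\ge d$. Initially $\Phi+\nu\le2d$.

Suppose that $\Phi+\nu\le3d$ and $m\ge C_1d/\delta^2$. Let $\rho$ attain the minimum, so that $\rho\le\delta$. Put $Y=Z/\rho$ and $M=(I-Y^2)^{-1}$. The right derivative in $\rho$ is nonnegative, which gives

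$$\operatorname{tr}(2Y^2M^2)\le3d\rho/\delta\le3d.$$

Also $M^2\preceq I+2Y^2M^2$ and $\sum_e v_ev_e^T\preceq2I$. Hence

$$\sum_e\|Mv_e\|^2\le\nu+6d\le8d.$$

Choose a factor whose vector $v$ has $\|Mv\|^2\le8d/m$. With $G_\pm=(I\mp Y)^{-1}$, we have $g(Y)=(G_++G_-)/2-I$. Since $G_\pm\preceq2M^2$ and $G_\pm^2\preceq4M^2$,

$$v^TG_\pm v\le16d/m,\qquad v^TG_\pm^2v\le32d/m.$$

Keep $\rho$ fixed. The step adds $\sigma vv^T$ to $Y$, where $\sigma=\xi/\rho$ and $|\sigma|\le6/\delta$. We have $|\sigma|v^TG_\pm v\le1/2$, so the new $Y$ still has norm less than one. The change in $\operatorname{tr}G_\pm$ is

$$\frac{\pm\sigma v^TG_\pm^2v}{1\mp\sigma v^TG_\pm v}
\le\pm\sigma v^TG_\pm^2v+2\sigma^2(v^TG_\pm v)(v^TG_\pm^2v).$$

The linear terms cancel on averaging over (6). Thus $\Phi$ increases on average by at most $2^{16}d^2/(\delta^2m^2)$. The last term of $\Psi$ decreases on average by at least $2^{17}d^2/(\delta^2m^2)$. One of the two choices therefore lowers $\Psi$ by at least $2^{16}d^2/(\delta^2m^2)$, and we make that choice.

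*Conclusion.* After each such step, $\Psi\le2d$ and $m+1\ge C_1d/\delta^2$, so $\Phi+\nu\le3d$ persists. Since $\Psi$ is bounded below, finitely many steps bring us to $m<C_1d/\delta^2$. At that point $\|Z\|<\rho\le\delta$ and

$$\|Z\|_F^2\le\rho^2\operatorname{tr}g(Z/\rho)\le2\delta^2d.$$

The interior block and the response are positive definite, so the whole form is too. ∎

### B. Aggregation

Apply Lemma 1 to $\|z-y\|^2+z^TQz$. The boundary variables are $y$, the fixed form is $q_0=\|z-y\|^2$, and the factors are those of (3). The response is $\Lambda=I-K=KQ$, and $h_e=Ka_e$. Therefore

$$\sum_eh_e^T\Lambda^{-1}h_e=\operatorname{tr}(\Lambda^{-1}KQK)=D.$$

Take $d=D$ and $\delta^2=\varepsilon/8$. We obtain a reduction with $m\le8C_1D/\varepsilon$ factors.

The contractions restrict $z$ to the range of a matrix $U$ whose columns are supported on vertex-disjoint homes. Normalize these columns so that $U^TU=I$. The remaining factors form an embedded system with matrix $Q_1$, in which each link occurs at most once.

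Write $K_1=(I+Q_1)^{-1}$ and $\Lambda_1=I-K_1$. Then

$$\Lambda'=I-UK_1U^T=U\Lambda_1U^T+(I-UU^T).$$

Since $\Lambda'\succ0$, we have $Q_1\succ0$, so there are at most $m$ variables. Since $\Lambda'\preceq2\Lambda$, the covariance of $U^Ty$ is at most $2\Lambda_1^{-1}$. Finally,

$$\Delta(UK_1U^T)=\|\Lambda^{1/2}Z\|_F^2\le2\delta^2D.$$

Let $\Delta_1$ denote excess error in the model with precision $Q_1$ and unit noise. For any matrix $W_1$, these facts give

$$\Delta(UW_1U^T)\le\varepsilon D/2+4\Delta_1(W_1).$$

Applying $U^T$ and $U$ costs two scalars per home link in total. Both theorems therefore reduce to implementing some $W_1$ with

$$\Delta_1(W_1)\le\eta m,\qquad\eta:=\varepsilon^2/(64C_1).\tag{7}$$

From now on we work in the reduced model and drop the subscript 1. In particular, $y$ has covariance $\Lambda^{-1}$.

### C. Relaxation

**Lemma 2:** If $0\preceq\tilde Q\preceq Q$ and $\tilde K=(I+\tilde Q)^{-1}$, then $\Delta(\tilde K)\le\operatorname{rank}(Q-\tilde Q)$.

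*Proof:* The error $\tilde Ky-x=\tilde K(n-\tilde Qx)$ has covariance

$$\tilde K(I+\tilde QQ^{-1}\tilde Q)\tilde K\preceq\tilde K(I+\tilde Q)\tilde K=\tilde K.$$

Thus $\Delta(\tilde K)\le\operatorname{tr}(\tilde K-K)$. The matrix $\tilde K-K=\tilde K(Q-\tilde Q)K$ lies between $0$ and $I$, so its trace is at most its rank. ∎

## APPENDIX II
## PROOF OF THEOREM 1

### A. Small Embedded Subgraphs

For a set $T$ of factors, write $V_T=\sum_{e\in T}a_ea_e^T$. The next lemma adapts Vaidya's preconditioners and their extension in [16].

**Lemma 3:** Let $V\succ0$ be an embedded system with $m$ factors, and let $t\ge1$. There are a set $S$ of at most $4m/t$ variables, with complement $F$, and sets of factors $T'\subseteq T$ such that:

1. the graph of $T$ has at most one cycle per component;
2. the factors of $T'$, restricted to $F$, form an invertible square matrix;
3. $V_{FF}\preceq2t^2(V_T)_{FF}\preceq2t^4(V_{T'})_{FF}$.

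*Proof:* Choose a basis $T$ of factors with largest absolute determinant. By Cramer's rule, every factor is a combination of those in $T$ with coefficients of magnitude at most one. By independence, no component of $T$ has more factors than variables. This proves 1.

Weight each variable by the number of factors that involve it. The total weight is at most $2m$. In each component of $T$ of weight greater than $t$, put one variable of its cycle, if any, into $S$. Root the trees that remain of these components. Repeatedly put into $S$ a lowest variable whose remaining subtree has weight greater than $t$, and set that subtree aside.

Each of the two stages selects at most $2m/t$ variables. Call the components of $T-S$ *pieces*. Each piece is touched by at most $t$ factors, and each factor of $T$ touches at most one piece.

Let $z$ vanish on $S$. Restricting the expansion of $a_e$ to the at most two pieces that it touches gives

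$$(a_e^Tz)^2\le2t\sum_f(a_f^Tz)^2,$$

where $f$ ranges over the factors of $T$ touching those pieces. Each $f$ occurs for at most $t$ factors $e$. Summing proves the first inequality in 3.

Within each piece, restrict the factors of $T$ to that piece and again choose a basis of largest absolute determinant. Let $T'$ be the union of these bases. Then 2 holds, and the same argument gives $(V_T)_{FF}\preceq t^2(V_{T'})_{FF}$. ∎

### B. A Truncated Multilevel Solver

**Lemma 4:** Let $V\succ0$ be an embedded system with $m$ factors, and let $J\ge2$ be an integer. There is a symmetric matrix $B$, applicable with load $O(J^3\log J)$, such that all eigenvalues of $BV$ lie in $[0,1]$ and at most $2^{-J}m$ of them are below $1/64$.

*Proof:* Put $\delta=1/(2J)$. We prove the following by induction on $j\le J$. Every such system has a matrix $B\succeq0$, applicable with load $O(jJ^2\log J)$, for which

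- all eigenvalues of $BV$ are at most $(1-\delta)^{-3j}$;
- at most $2^{-j}m$ of them are below $(1-\delta)^{3j}$.

Since $(1-\delta)^{3J}\ge1/8$, dividing the final $B$ by 8 proves the lemma. For $j=0$, take $B=0$. This works because there are at most $m$ variables.

*The coarse system.* Apply Lemma 3 with $t=8C_1/\delta^2$. Let $\Omega$ be the Schur complement of $V$ on $S$. Apply Lemma 1 with boundary $S$, $q_0=0$, and $d=|S|$. This gives an embedded system $V'\succ0$ with at most $m/2$ factors, whose Schur complement on $S$ satisfies

$$(1-\delta)\Omega\preceq\Omega'\preceq(1+\delta)\Omega.$$

Let $B'$ be the matrix given by the induction hypothesis for $V'$ and $j-1$. If $S$ is empty, omit the coarse system and all terms involving it.

*The fine system.* Put $\theta=\delta/(2t)$. Chebyshev iteration [17], preconditioned by $(V_T)_{FF}$, gives a symmetric $X$ with

$$(1-\theta)V_{FF}^{-1}\preceq X\preceq V_{FF}^{-1}$$

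in $O(t\log(1/\theta))=O(J^2\log J)$ steps. Each step has load $O(1)$ by Section II-C. We pad $X$ with zeros on $S$ where needed.

Let $Hs$ and $H_Ts$ be the extensions of a vector $s$ on $S$ that minimize the $V$-norm and the $V_T$-norm, respectively. Both $H_T$ and its transpose can be applied with load $O(1)$. The vector $(H-H_T)s$ vanishes on $S$ and is $V_T$-orthogonal to $H_Ts$. Lemma 3 therefore gives

$$\|(H-H_T)s\|_V^2\le2t^2\|(H-H_T)s\|_{V_T}^2\le2t^2\|Hs\|_{V_T}^2\le2t^2\|s\|_\Omega^2.$$

Set $\tilde H=(I-XV)H_T$. Since $XVH=0$, we have $\tilde H-H=(I-XV)(H_T-H)$. Thus $(\tilde H-H)s$ vanishes on $S$, and

$$\|(\tilde H-H)s\|_V\le\delta\|s\|_\Omega.\tag{8}$$

*Combining the two.* Define

$$B=X+\tilde HB'_{SS}\tilde H^T.$$

This uses $B'$ once, with additional load $O(J^2\log J)$.

The columns of $V_{FF}^{-1/2}$, padded with zeros, together with those of $H\Omega^{-1/2}$, form a $V$-orthonormal basis. In this basis, $BV$ has the matrix

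$$\begin{bmatrix}I&\Theta\\0&I\end{bmatrix}
\begin{bmatrix}V_{FF}^{1/2}XV_{FF}^{1/2}&0\\0&\Omega^{1/2}B'_{SS}\Omega^{1/2}\end{bmatrix}
\begin{bmatrix}I&\Theta\\0&I\end{bmatrix}^T,$$

where $\|\Theta\|\le\delta$ by (8). The first diagonal block has eigenvalues in $[1-\delta,1]$.

Because $(V'^{-1})_{SS}=\Omega'^{-1}$, the matrix $\Omega'^{1/2}B'_{SS}\Omega'^{1/2}$ is an orthogonal compression of $V'^{1/2}B'V'^{1/2}$. By interlacing, it inherits the bounds for $j-1$, with at most $2^{-j}m$ exceptional eigenvalues.

By the min–max principle, replacing $\Omega'$ by $\Omega$ multiplies each ordered eigenvalue by a number between $1-\delta$ and $(1-\delta)^{-1}$. The triangular factors multiply it by a number between $(1-\delta)^2$ and $(1-\delta)^{-2}$. This completes the induction. ∎

### C. The Estimator

Lemma 4 leaves a few modes unresolved. We therefore need a starting point whose error is bounded in every direction, whatever the conditioning of $Q$. We obtain one by allowing a few free offsets.

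Apply Lemma 3 to $Q$ with $t=16/\eta$, so that $|S|\le\eta m/4$. By property 2, a vector in $\ker Q_{T'}$ can be prescribed freely on $S$ and is determined by those values. On each component of $T'$, this kernel has dimension at most one. It therefore has a basis whose supports are disjoint components of $T'$, each containing exactly one variable of $S$. Let $P$ have this basis as its columns.

Consider the relaxed objective

$$f(z,b)=\|z+Pb-y\|^2+z^TQz.\tag{9}$$

Its minimizer $w_*=(z_*,b_*)$ satisfies $z_*+Pb_*=\tilde Ky$, where $\tilde K=(I+\tilde Q)^{-1}$ and

$$x^T\tilde Qx=\min_b\|x-Pb\|_Q^2.$$

Here $0\preceq\tilde Q\preceq Q$ and $\operatorname{rank}(Q-\tilde Q)=|S|$. Lemma 2 gives

$$\Delta(\tilde K)\le\eta m/4.\tag{10}$$

Each row of $P$ has at most one nonzero entry. Hence the quadratic part of (9) is a positive definite system $V$ with at most $2m$ factors, each involving at most two variables. Give each offset a home that spans the homes and sites of its component of $T'$. Site each new factor at the root of its $z$-variable. Every link now occurs at most twice, so $V$ is embedded.

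*The starting point.* Compute $x^0=(I+Q_{T'})^{-1}y$, and write $x^0=z^0+Pb^0$ with $z^0$ vanishing on $S$. Both operations have load $O(1)$. Since $Q_{T'}P=0$, Lemma 3 gives

$$\|z^0\|_Q^2\le2t^4\|z^0\|_{Q_{T'}}^2=2t^4\|x^0\|_{Q_{T'}}^2.$$

For $w^0=(z^0,b^0)$, it follows that

$$\|w^0-w_*\|_V^2\le f(w^0)\le2t^4\min_x\left\{\|x-y\|^2+\|x\|_{Q_{T'}}^2\right\}\le2t^4\,y^T\Lambda y.$$

This holds for every $y$, the error is linear in $y$, and $\Lambda^{1/2}y$ has identity covariance. Hence

$$\operatorname{Cov}\left(V^{1/2}(w^0-w_*)\right)\preceq2t^4I.\tag{11}$$

*The iteration.* The normal equations of (9) are $Vw=(y,P^Ty)$. With $B$ from Lemma 4, iterate

$$w^{i+1}=w^i+B\left((y,P^Ty)-Vw^i\right).$$

After $k$ steps, output $Wy=z^k+Pb^k$. The system has at most $2m$ variables, so (11) and Lemma 4 give

$$\mathbb E\|Wy-\tilde Ky\|^2\le\mathbb E\|w^k-w_*\|_V^2\le2t^4\operatorname{tr}(I-BV)^{2k}\le4t^4m\left(2^{-J}+(63/64)^{2k}\right).$$

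Choose $J$ and $k$ of order $\log(1/\eta)$ so that this is at most $\eta m/4$. Together with (10), this gives $\Delta(W)\le\eta m$, which is (7). The load is $O(kJ^3\log J)=O(\log^5(1/\varepsilon))$. ∎

## APPENDIX III
## PROOF OF THEOREM 2

We use two published results.

- **Planar division** [18]. For $r\ge2$, the edges of a planar graph with $p$ vertices can be partitioned into regions of $O(r)$ vertices with the following property. Call a vertex a *boundary vertex* if it lies in several regions. Then the number of pairs consisting of a region and one of its boundary vertices is $O(p/\sqrt r)$.

- **Tree approximation** [19], [20]. Given a metric on $p\ge2$ points and a list of pairs, there is a tree on those points, with edge lengths given by the metric, in which the total distance between the listed pairs is $O(\log p)$ times their total metric distance.

### A. Splitting the Problem

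In the reduced model, mark the roots of the homes and the ends of the sites of two-variable factors. Remove branches of homes that contain no marked sensor, and suppress unmarked sensors of degree two. The pruned homes and these sites form a planar graph $\Gamma$ with $O(m)$ vertices. Its edges represent edge-disjoint paths of $\mathcal G$. Give each edge a length equal to the energy of sending one scalar along its path.

Divide $\Gamma$ into regions as above. We may split regions into their connected components and treat isolated vertices as regions. Assign each two-variable factor to the region containing its site. Assign each one-variable factor to a region containing its variable's root.

Within a region, call each connected component of its intersection with a pruned home a *fragment*. A fragment with no boundary vertex is an entire pruned home, and all factors of its variable belong to this region. Call such a variable *private*. Give every other fragment its own free copy of its variable, to be used by the region's factors attached to that fragment. There are $O(m/\sqrt r)$ copies in all.

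In each region, minimize the sum of the squared factors over the copies. Let $\tilde Q$ be the sum of the resulting forms. Setting each copy equal to its original variable is feasible, so $0\preceq\tilde Q\preceq Q$.

In a region with $k$ copies, the original form differs from its private block by rank at most $2k$. The minimized form differs from that block by rank at most $k$. Lemma 2 therefore gives

$$\Delta\left((I+\tilde Q)^{-1}\right)=O(m/\sqrt r).$$

Taking $r=C/\eta^2$ establishes (7).

This estimator returns $y_v$ for every nonprivate variable. In each region, it minimizes the sum of the squared factors and of $(x_v-y_v)^2$ over the private variables $v$. Any null vectors of this regional problem are supported on the copies. By fixing some copies at zero, we may assume that it is positive definite without changing the output.

### B. Solving a Region

Apply tree approximation to the region's shortest-path metric, listing the endpoints of each of its edges. Call the resulting tree $\tau$.

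Each vertex of $\tau$ starts with a bag containing the variable of its fragment. Each edge of the region carries at most two variables: one if it lies in a home, and two if it is a site. Add these variables to all bags along the $\tau$-path between its endpoints.

Every factor is now contained in a bag. Since fragments are connected, the bags containing any one variable are connected. Thus $\tau$ is a junction tree. If $k$ of the listed paths use an edge of $\tau$, the bags at its ends share at most $2k$ variables.

Gaussian elimination and back substitution on $\tau$ solve the regional problem exactly. The matrices are precomputed, so such an edge carries at most $2k$ scalars in each direction. Route these along shortest paths. The energy is at most four times the total length of the listed $\tau$-paths, which is $O(\log r)$ times the total edge length of the region.

The regions are edge-disjoint, so the total energy is $O(\log r)\lambda_0$. Aggregation and distribution add at most $\lambda_0$. Since $\log r=O(\log(1/\varepsilon))$, the theorem follows. ∎

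## REFERENCES

[1] V. Delouille, R. Neelamani, and R. G. Baraniuk, "Robust distributed estimation using the embedded subgraphs algorithm," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] E. Sudderth, M. J. Wainwright, and A. S. Willsky, "Embedded trees: Estimation of Gaussian processes on graphs with cycles," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[4] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky, "Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[5] K. Plarre and P. R. Kumar, "Extended message passing algorithm for inference in loopy Gaussian graphical models," *Ad Hoc Netw.*, vol. 2, 2004.

[6] Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. S. Willsky, "Feedback message passing for inference in Gaussian graphical models," arXiv:1105.1853.

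[7] R. J. Lipton, D. J. Rose, and R. E. Tarjan, "Generalized nested dissection," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[8] Y. T. Lee, R. Peng, and D. A. Spielman, "Sparsified Cholesky solvers for SDD linear systems," arXiv:1506.08204.

[9] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," in *Proc. FOCS*, 2021.

[10] H. Li and A. Schild, "Spectral subspace sparsification," in *Proc. FOCS*, 2018.

[11] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, and T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," *Distrib. Comput.*, vol. 36, 2023.

[12] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," arXiv:2011.10450.

[13] M. Dereziński, F. Liang, and M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," in *Proc. NeurIPS*, 2020.

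[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *Proc. STOC*, 2015.

[16] E. G. Boman, D. Chen, B. Hendrickson, and S. Toledo, "Maximum-weight-basis preconditioners," *Numer. Linear Algebra Appl.*, vol. 11, 2004.

[17] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. Philadelphia, PA: SIAM, 2003.

[18] G. N. Frederickson, "Fast algorithms for shortest paths in planar graphs, with applications," *SIAM J. Comput.*, vol. 16, 1987.

[19] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[20] A. Gupta, "Steiner points in tree metrics don't (really) help," in *Proc. SODA*, 2001.
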